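\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openq}[theorem]{Open Question}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pe}{\mathcal{E}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\adpt}{\mathrm{adpt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Low}{\operatorname{Low}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}

\title{Online Sorting with Adversarial Comparators\\ and an Application to All Comparison-Based Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

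\begin{document}
\maketitle

\begin{abstract}
An adversarial comparator is reliable when its inputs differ by more than $1$ and arbitrary otherwise. Algorithms that tolerate such comparators have been designed one task at a time. We show that every comparison-based algorithm or data structure can be made to tolerate them, as a black box. With high probability, its whole execution is an exact execution on values that differ from the true ones by at most $3/2$. The cost is polylogarithmically many comparisons per item that it examines, and the constant $3/2$ is optimal.

The underlying problem is online sorting, where $n$ items arrive one by one and each must be inserted irrevocably into a total order. The error is the largest difference between two misordered values. We prove that this problem has a sharp threshold at error $3$. Error $3$ is achievable with $\cO(n\log^6 n)$ comparisons, even if the values and the outcomes are both chosen adaptively. Any smaller error requires $\Omega(n^2)$ comparisons, even against a non-adaptive adversary, for which offline quick-sort has error $2$. A larger constant error is achievable with $(1+o(1))\,n\log_2 n$ comparisons, matching the noiseless optimum. Finally, every black-box simulation with constant error needs a logarithmic overhead.
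\end{abstract}

\section{Introduction}
\subsection{General background and motivation}
A judge, a measurement or a statistical test can usually tell which of two alternatives is better, unless they are close. Ajtai, Feldman, Hassidim and Nelson~\cite{AFHN} modeled this by a comparator that answers correctly when two values are more than a threshold apart and is controlled by an adversary otherwise. Acharya, Falahatgar, Jafarpour, Orlitsky and Suresh~\cite{AFJOS} observed that the Scheffe test of density estimation is such a comparator. They distinguished non-adaptive from adaptive adversaries, and gave fast randomized algorithms for maximum selection and sorting.

A single wrong answer costs at most one threshold. The difficulty is that algorithms rely on transitivity, and wrong answers add up along chains of inferences. The algorithms of~\cite{AFHN,AFJOS,Trevisan} keep these chains short by arguments particular to selection and sorting, and they use the fact that all items are available from the start.

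Many uses of comparisons are not of this form. A priority queue receives keys that depend on the keys it has already released. A local search generates its next candidates from the outcomes of earlier comparisons, in a space far too large to sort. It is natural to ask whether robustness is special to a few problems, or can be provided once for all comparison-based computation.

\subsection{Simulation via online sorting}
A general solution would be a layer between the algorithm and the comparator. The algorithm asks which of two items is larger, and the layer replies after consulting the comparator as it sees fit. The replies should all agree with one total order, and this order should never invert two values that are far apart. The algorithm is then running exactly on a slightly perturbed input. In the language of numerical analysis, it has small backward error.

A reply cannot be withdrawn, and the layer does not know which items will be mentioned next. So it must be able to insert each new item into its order without disturbing the old ones. We call this \emph{online sorting}. With exact comparisons it is solved by binary search. With an adversarial comparator, the new item must be placed among items that are already misordered, and this must be repeated $n$ times with no growth in the error. We show that this is possible, and we determine the smallest error for which it can be done efficiently.

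\subsection{Organization}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:results} compares our results with earlier work. Section~\ref{sec:simple} proves the quadratic lower bound and discusses two elementary algorithms. Section~\ref{sec:alg} contains the main algorithms. Section~\ref{sec:sim} applies them to arbitrary comparison-based algorithms, and Section~\ref{sec:density} to density estimation.

\section{Notations and Preliminaries}
\label{sec:prelim}
Each item $u$ has an unknown real value $x_u$, and we scale the threshold to $1$. A \emph{query} names two items, and the comparator declares that one of them \emph{beats} the other. The only guarantee is
\begin{equation}
\label{eq:comp}
u\text{ beats }v\quad\Longrightarrow\quad x_v\le x_u+1.
\end{equation}
If a procedure compares an item with itself, the outcome is chosen arbitrarily at no cost. We write $\log$ for $\log_2$. We count only queries, but all our algorithms run in polynomial time.

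At most $n$ items arrive one at a time, where $n$ is known. An \emph{online sorter} keeps a total order $\prec$ on the items that have arrived. When an item arrives, the sorter may query any pairs of items that have arrived so far. It must then insert the new item into $\prec$, leaving the relative order of the others unchanged. If $v\prec u$, we say that $u$ is \emph{above} $v$.

\begin{definition}
An order $\prec$ is \emph{$t$-sorted}, or has \emph{error $t$}, if $x_v\le x_u+t$ whenever $v\preceq u$.
\end{definition}

The two adversaries of~\cite{AFJOS} extend to this setting as follows.
\begin{itemize}
\item A \emph{non-adaptive} adversary fixes in advance the values, the order of arrival and the outcome of every pair.
\item An \emph{adaptive} adversary sees the whole past, including the coins already tossed. It chooses each value when the item arrives and each outcome when the query is made. A repeated query may get a different outcome, but a value never changes.
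\end{itemize}
Following~\cite{AFJOS}, $\pe_n^{\cA,\non}(t)$ is the worst-case probability that the final order of a sorter $\cA$ is not $t$-sorted, over all non-adaptive adversaries, and $q_n^{\cA,\non}$ is its worst-case expected number of queries. The quantities $\pe_n^{\cA,\adpt}(t)$ and $q_n^{\cA,\adpt}$ are defined likewise. If the final order is $t$-sorted, so are all the earlier ones. Our upper bounds on the number of queries hold in every run.

Error $t$ is the same as backward error $t/2$.
\begin{lemma}
\label{lem:backward}
An order is $t$-sorted if and only if there are numbers $x'_u$, nondecreasing along the order, with $|x'_u-x_u|\le t/2$ for all $u$.
\end{lemma}
\begin{proof}
If the order is $t$-sorted, take $x'_u=\max_{v\preceq u}x_v-t/2$. Conversely, given such numbers, $v\preceq u$ implies $x_v\le x'_v+t/2\le x'_u+t/2\le x_u+t$.
\end{proof}

\section{Previous and new results}
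\label{sec:results}
Earlier work on sorting in this model is offline. There, error below $2$ is impossible~\cite{AFHN,AFJOS}. Deterministic sorting with constant error $k\ge2$ takes $\Theta(n^{1+1/2^{k-1}})$ queries~\cite{AFHN}, and the case $k=2$ goes back to work on kings in tournaments~\cite{SSW}. Quick-sort has error $2$ and makes at most $2n\ln n$ expected queries against a non-adaptive adversary~\cite{AFJOS}. Against an adaptive adversary, the best published result we know is due to Trevisan~\cite{Trevisan}: error $4$ with $\cO(n\log^2n)$ queries. We know of no earlier online sorter with constant error and $o(n^2)$ queries.

Our main result locates the threshold for efficient online sorting. Theorem~\ref{thm:anchor} gives error $3$ with failure probability $\epsilon$ against the adaptive adversary, using $\cO(n\log^4n\,\log^2\frac n\epsilon)$ queries. Theorem~\ref{thm:lower} shows that any smaller error requires a constant fraction of all $\binom n2$ queries, already against the non-adaptive adversary.

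We then reduce the number of queries at the price of a larger constant. Theorem~\ref{thm:bucket} gives error $15$ with $n\log n+o(n\log n)$ queries. This is optimal including the leading constant, and for constant error it improves on the published bounds even offline. Corollary~\ref{cor:det} gives deterministic online sorters whose exponent tends to $1$ exponentially fast in the error, as in the offline bounds of~\cite{AFHN}. Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
result & setting & adversary & error & queries\\ \hline
quick-sort~\cite{AFJOS} & offline & non-adaptive & $2$ & $\le 2n\ln n$\\
deterministic~\cite{AFHN} & offline & adaptive & $k$ & $\cO(4^kn^{1+1/2^{k-1}})$\\
randomized~\cite{Trevisan} & offline & adaptive & $4$ & $\cO(n\log^2n)$\\ \hline
lower bound, Theorem~\ref{thm:lower} & online & non-adaptive & $<3$ & $\Omega(n^2)$\\
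\alg{anchor}, Theorem~\ref{thm:anchor} & online & adaptive & $3$ & $\cO(n\log^6n)$\\
\alg{bucket}, Theorem~\ref{thm:bucket} & online & adaptive & $15$ & $n\log n+\cO(n\log^{3/4}n)$\\
deterministic, Corollary~\ref{cor:det} & online & adaptive & $4j+2$ & $\cO(n\log n+jn^{1+1/(2^{j+1}-1)})$\\ \hline
\end{tabular}
\caption{Sorting with adversarial comparators. Our randomized upper bounds are shown for $\epsilon=n^{-\cO(1)}$.}
\label{tab}
\end{table}

Theorem~\ref{thm:sim} turns these sorters into a simulation of any comparison-based algorithm. Theorem~\ref{thm:overhead} shows that a black-box simulation with any constant error can be forced to spend $\Omega(\log n)$ queries per simulated comparison. For comparators with independent random faults, a simulation with logarithmic overhead is immediate by majority vote; see~\cite{FRPU}. Here repetition gives no information.

We use several known ideas. Small sets containing a near-maximum were introduced in~\cite{AFHN} and underlie the modified knock-out of~\cite{AFJOS}. Our construction of them is a variant of multiplicative-weights self-play for symmetric games and dueling bandits~\cite{GK,DHSSZ}. We organize them by the logarithmic method of Bentley and Saxe~\cite{BS}, and our use of buckets is a form of the indirection familiar from order maintenance~\cite{DS}. The main new ingredient is the invariant of Section~\ref{sec:anchor}. The name ``online sorting'' is also used for an unrelated problem about placing known numbers in an array~\cite{AABK}.

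\section{Simple results}
\label{sec:simple}
\subsection{Lower bound}
The adversary first forces the sorter to commit to many inversions. Each later item can then be placed safely only by checking it against every one of them.

\begin{theorem}
\label{thm:lower}
If $t<3$ and $\pe_n^{\cA,\non}(t)\le\epsilon$, then $q_n^{\cA,\non}\ge(1-3\epsilon)\lfloor n/3\rfloor^2$.
\end{theorem}
\begin{proof}
Let $m=\lfloor n/3\rfloor$. The items arrive in the order $a_1,h_1,a_2,h_2,\ldots,a_m,h_m,z_1,\ldots,z_m$. In the \emph{base input} all values are equal, and the outcomes are as follows.
\begin{itemize}
\item Among the $a$'s, and among the $z$'s, the later item wins. Among the $h$'s, the earlier item wins.
\item $a_i$ beats $h_i$, and $h_i$ beats $a_j$ for $j\ne i$.
\item $h_i$ beats $z_j$, and $z_j$ beats $a_i$, for all $i$ and $j$.
\end{itemize}
For each pair $(i,j)$ we define three more inputs, with these values.
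\[
\begin{array}{c|ccc|ccc}
 & a_i & h_i & z_j & \text{other }a\text{'s} & \text{other }h\text{'s} & \text{other }z\text{'s}\\ \hline
A & 3 & 0 & - & 1 & 2 & -\\
B & 0 & 1 & 3 & 1 & 2 & 2\\
C & 2 & 3 & 0 & 1 & 2 & 1
\end{array}
\]
Input $A$ has the base outcomes and stops after $h_i$. Input $B$ has the base outcomes except that $z_j$ beats $h_i$. Input $C$ has the base outcomes except that $a_i$ beats $z_j$.

To verify~\eqref{eq:comp}, we check the pairs whose values differ by at least $2$. In $A$, the item $a_i$ beats $h_i$ and the earlier $a$'s, and the earlier $h$'s beat $h_i$. In $B$, the item $z_j$ beats $h_i$ and all the $a$'s, and the other $h$'s and $z$'s beat $a_i$. In $C$, the item $h_i$ beats all the $z$'s and the other $a$'s, and $a_i$ and the other $h$'s beat $z_j$. So all three inputs are legal.

A $t$-sorted order must have $a_i\succ h_i$ on $A$, $z_j\succ a_i$ on $B$, and $h_i\succ z_j$ on $C$. No order satisfies all three relations.

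Fix the coins of $\cA$, and suppose that on the base input it queries neither $\{z_j,h_i\}$ nor $\{z_j,a_i\}$. Its runs on $B$ and $C$ are then identical to the base run, and its run on $A$ is an initial part of the base run. Since insertions are irrevocable, it fails on one of $A$, $B$, $C$. This has probability at most $3\epsilon$. Hence on the base input, one of the two pairs is queried with probability at least $1-3\epsilon$. Different choices of $(i,j)$ involve different pairs, and summing over them gives the bound.
\end{proof}

\subsection{Two elementary algorithms}
\emph{Linear insertion} moves the new item up from the bottom until it first loses. Suppose that $x_i=i$ and that each item loses to its predecessor. Every item then goes to the bottom, and the error is $n-1$.

The algorithm \alg{tree} inserts the items into a binary search tree that is never rebalanced. A new item goes right at each node that it beats and left at each node that beats it. The order $\prec$ is the left-to-right order of the tree. This is quick-sort with the pivots taken in order of arrival, and the argument of~\cite{AFJOS} applies.

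\begin{lemma}
\label{lem:tree}
$q_n^{\alg{tree},\adpt}\le\binom n2$ and $\pe_n^{\alg{tree},\adpt}(2)=0$.
\end{lemma}
\begin{proof}
No pair is queried twice. If $v\prec u$ and $p$ is their lowest common ancestor, then $x_v\le x_p+1\le x_u+2$.
\end{proof}

Rebalancing the tree would create ancestors that have not been compared with their descendants. By Theorem~\ref{thm:lower}, no repair can preserve an error below $3$: for $2\le t<3$, \alg{tree} is optimal up to a constant factor.

\section{Algorithms}
\label{sec:alg}
We present three procedures.
\begin{itemize}
\item {\bf Self-play} (Section~\ref{sec:play}) finds a small set that contains a value within $1$ of the maximum.
\item {\bf Anchored insertion} (Section~\ref{sec:anchor}) uses such sets to sort online with error $3$.
\item {\bf Bucketed insertion} (Section~\ref{sec:bucket}) lowers the cost of any online sorter while adding $4$ to its error.
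\end{itemize}

\subsection{Self-play}
\label{sec:play}
Following~\cite{AFHN}, a subset of $S$ is a \emph{$1$-max-set} if it contains an element whose value is within $1$ of the largest value in $S$. Below, $\lambda$ is a positive integer.

\begin{algorithm}[ht]
\caption{\alg{self-play}}
\textbf{input:} a set $S$ of $m\ge1$ elements, $\lambda$\\
\qquad \textbf{if} $m\le16\lambda$, output $S$ and stop\\
\qquad give every element weight $1$\\
\qquad \textbf{repeat} $4m\lambda$ times\\
\qquad\qquad let $W$ be the total weight, and call an element \emph{heavy} if its weight is at least $W/(2m)$\\
\qquad\qquad draw heavy elements $I,J,K$ independently, with probabilities proportional to weight\\
\qquad\qquad with probability $2/m$, append $K$ to a list\\
\qquad\qquad compare $I$ with $J$, and subtract $W/(4m)$ from the weight of the loser (of $I$, if $I=J$)\\
\textbf{output:} the list, cut to at most $16\lambda$ entries, or any one element if the list is empty
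\end{algorithm}

\begin{lemma}
\label{lem:play}
\alg{self-play} makes at most $4m\lambda$ queries and outputs a nonempty set of at most $16\lambda$ elements. Against an adaptive adversary, the output is a $1$-max-set with probability at least $1-2me^{-\lambda}$.
\end{lemma}
\begin{proof}
Only the last claim needs proof, and we may assume $m>16\lambda$. Call an element \emph{good} if its value is within $1$ of the maximum. Fix an element $u^*$ of maximum value and let $w$ be its current weight. Weights stay positive, since a step removes at most half of the loser's weight. Let $M=1/w$ as long as the list has no good element, and $M=0$ afterwards. We show that $M$ is a supermartingale.

Condition on the past, and let $\alpha$ be the probability that a draw in the next step is good. If $u^*$ is not heavy, $w$ does not change. Suppose it is heavy. The heavy elements have total weight at least $W/2$, so a draw equals $u^*$ with probability at most $2w/W$. By~\eqref{eq:comp}, $u^*$ can be the loser only if one of $I,J$ is $u^*$ and the other is good. This event does not depend on the adversary's answer, and has probability at most $4\alpha w/W$. If $u^*$ loses, $1/w$ is multiplied by $1/(1-y)\le1+2y$, where $y=W/(4mw)\le1/2$. Independently of $I$ and $J$, a good element is appended with probability $2\alpha/m$. So in either case the expectation of $M$ is multiplied by at most
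\[
\Bigl(1+\frac{4\alpha w}{W}\cdot\frac{W}{2mw}\Bigr)\Bigl(1-\frac{2\alpha}m\Bigr)
=\Bigl(1+\frac{2\alpha}m\Bigr)\Bigl(1-\frac{2\alpha}m\Bigr)\le1.
\]

Initially $M=1$. At the end, $w\le W=m(1-\frac1{4m})^{4m\lambda}\le me^{-\lambda}$. By Markov's inequality, the list has no good element with probability at most $me^{-\lambda}$. Its length is binomial with mean $8\lambda$, so by the Chernoff bound it exceeds $16\lambda$ with probability at most $e^{-8\lambda/3}$. Adding the two bounds proves the lemma.
\end{proof}

The proof uses nothing about the elements except~\eqref{eq:comp}. We will also apply it to sets of items. For a nonempty set $X$ of items, write $\max X$ and $\min X$ for its largest and smallest values. Two maxima can be compared with no additional error.

\begin{lemma}
\label{lem:teams}
Given nonempty sets $X$ and $X'$, fewer than $|X|+|X'|$ queries suffice to establish one of the inequalities $\max X\le\max X'+1$ and $\max X'\le\max X+1$.
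\end{lemma}
\begin{proof}
Compare a remaining member of $X$ with a remaining member of $X'$ and remove the loser from its set, until one set is exhausted. Every member of that set was beaten by a member of the other.
\end{proof}

\subsection{Anchored insertion}
\label{sec:anchor}
For every pair $v\preceq u$ we maintain two intermediate numbers, a \emph{link} and an \emph{anchor}, which divide the inequality $x_v\le x_u+3$ into three steps of size $1$. The algorithm does not know these numbers. It represents each one as the maximum or the minimum of a small set of items, which is enough to compare a new item with it.

A new item $z$ is placed just above an item $u$ whose anchor it beats. It is then compared with a few of the links of $u$. If it loses to one, the anchor of $u$ serves for $z$ too. If it beats them all, the links themselves form a new anchor for $z$. In neither case does the error grow. The sets do not grow either, because anchors are built from links, and links are no larger than a union of a few $1$-max-sets.

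\paragraph{Parameters.}
For $0<\epsilon\le1/2$, let
\[
\ell=\lfloor\log n\rfloor+1,\qquad \lambda=\Bigl\lceil\ln\frac{4n\ell^2}{\epsilon}\Bigr\rceil,\qquad \beta=16\lambda\ell^2 .
\]

\paragraph{Anchors and links.}
When an item $u$ is inserted, it receives two nonempty sets of items, its \emph{anchor} $X(u)$ and its \emph{companion} $D(u)$. We write $c(u)=\max X(u)$. Each pair $v\preceq u$, including $v=u$, receives a \emph{link} $L(u,v)$ when the later of its items is inserted. Anchors, companions and links never change. A link $L=L(u,v)$ is of one of two kinds.
\begin{itemize}
\item A \emph{max-link} is the set $D(u)$, and has value $\val L=\max D(u)$. An item \emph{beats} it by beating every member.
\item A \emph{min-link} is a nonempty set $Y$ of items, and has value $\val L=\min Y$. An item \emph{beats} it by beating some member.
\end{itemize}
To compare $z$ with a link, we query $z$ against each member. For both kinds, \eqref{eq:comp} gives
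\begin{equation}
\label{eq:link}
z\text{ does not beat }L\quad\Longrightarrow\quad x_z\le\val L+1 .
\end{equation}

\paragraph{Blocks.}
The inserted items are partitioned into \emph{blocks} whose sizes are distinct powers of two. A newly inserted item forms a block of size $1$, and two blocks of equal size are merged until none remain. Whenever a block is formed, we list its items according to $\prec$ and build a complete binary tree on the list. We identify a \emph{node} $N$ of the tree with the set of items at its leaves. For each node we run \alg{self-play} twice and store two subsets of $N$.
\begin{itemize}
\item $\Top(N)$ is its output for the values $x_u$, $u\in N$.
\item $\Low(N)$ is its output for the values $-c(u)$, $u\in N$. Here $u$ and $u'$ are compared by applying Lemma~\ref{lem:teams} to their anchors, and $u$ wins if the inequality established is $c(u)\le c(u')+1$. This rule satisfies~\eqref{eq:comp} for the values $-c(\cdot)$.
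\end{itemize}
If both calls succeed, then
\begin{equation}
\label{eq:nodes}
x_v\le\max\Top(N)+1\qquad\text{and}\qquad \min_{u\in\Low(N)}c(u)\le c(v)+1\qquad\text{for all }v\in N.
\end{equation}
There are at most $\ell$ blocks at any time, and each tree has at most $\ell$ levels. Hence every initial segment of the order is a union of at most $\ell^2$ nodes.

\paragraph{Searching.}
To \emph{test} a node $N$, we query the new item $z$ against all members of $X(u)$, for each $u\in\Low(N)$. If $z$ beats all of $X(u)$ for some such $u$, the test \emph{clears} $u$. Otherwise $N$ is \emph{safe}, and for each $u\in\Low(N)$ we record one member of $X(u)$ that beat $z$, called a \emph{blocker}.

\begin{algorithm}[ht]
\caption{\alg{search}, a subroutine of \alg{anchor}}
\textbf{input:} a block, the new item $z$\\
\qquad let $N$ be the root of the block, and test it\\
\qquad \textbf{if} $N$ is safe, stop with no output; otherwise let $u$ be a cleared item\\
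\qquad \textbf{while} $N$ is not a leaf\\
\qquad\qquad test the upper child of $N$; if this clears an item, let $u$ be that item\\
\qquad\qquad replace $N$ by its child that contains $u$\\
\textbf{output:} $u$
\end{algorithm}

Throughout the loop, $u$ is a cleared item of $N$, and every item of the block above $N$ lies in a safe node. Indeed, the search moves to a lower child only if the upper child was safe. So after at most $\ell$ tests, either the whole block is safe, or the search outputs a cleared item such that every item of the block above it lies in a safe node.

\begin{algorithm}[ht]
\caption{\alg{anchor}, insertion of one item}
\textbf{input:} the new item $z$\\
\qquad run \alg{search} on every block, and let $Y$ be the set of all blockers recorded\\
\qquad \textbf{if} no search outputs an item \hfill(Case 0)\\
\qquad\qquad insert $z$ at the bottom; $X(z)=D(z)=\{z\}$; let $L(z,z)$ be the max-link $D(z)$\\
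\qquad \textbf{else}\\
\qquad\qquad let $u$ be the highest item output, and insert $z$ immediately above $u$\\
\qquad\qquad write $\{v:v\preceq u\}$ as a union of at most $\ell^2$ nodes $N$; let $B$ be the union of their sets $\Top(N)$\\
\qquad\qquad compare $z$ with $L(u,b)$ for every $b\in B$\\
\qquad\qquad \textbf{if} $z$ does not beat $L(u,b)$ for some $b\in B$ \hfill(Case 1)\\
\qquad\qquad\qquad $X(z)=X(u)$; $D(z)=D(u)$; $L(z,z)=L(u,b)$; $L(z,v)=L(u,v)$ for all $v\preceq u$\\
\qquad\qquad \textbf{else} \hfill(Case 2)\\
\qquad\qquad\qquad let $X(z)$ consist of $z$, one beaten member of each min-link compared,\\
\qquad\qquad\qquad\qquad and all of $D(u)$ if a max-link was compared\\
\qquad\qquad\qquad $D(z)=B\cup\{z\}$; let $L(z,v)$ be the max-link $D(z)$ for all $v\preceq z$\\
\qquad for all $w\succ z$, let $L(w,z)$ be the min-link $Y$\\
\qquad add $z$ to the blocks\\
\textbf{output:} the position of $z$
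\end{algorithm}

We first bound the sizes of the sets, and then prove the invariant.

\begin{lemma}
\label{lem:size}
Every min-link has at most $\beta$ members, every companion at most $\beta+1$, and every anchor at most $2\beta+2$.
\end{lemma}
\begin{proof}
An insertion tests at most $\ell^2$ nodes, and each test records at most $16\lambda$ blockers, so $|Y|\le\beta$. Likewise $|B|\le\beta$. Every min-link is the set $Y$ of some insertion, and every companion is $\{z\}$ or $B\cup\{z\}$ for some insertion. An anchor created in Case 2 has at most $1+|B|+|D(u)|\le2\beta+2$ members, and the other anchors are singletons or copies.
\end{proof}

\begin{lemma}
\label{lem:inv}
Suppose that~\eqref{eq:nodes} holds for every node ever built. Then for all $v\preceq u$,
\begin{equation}
\label{eq:inv}
x_v\le\val L(u,v)+1,\qquad \val L(u,v)\le c(u)+1,\qquad c(u)\le x_u+1.
\end{equation}
\end{lemma}
\begin{proof}
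We use induction on the insertions. Only the pairs that involve the new item $z$ need to be checked.

Let $w\succ z$. The item $w$ is above every item that a search has output, so it lies in a safe node $N$. In particular $Y$ is nonempty. By~\eqref{eq:nodes}, some $u'\in\Low(N)$ has $c(u')\le c(w)+1$. The blocker recorded for $u'$ belongs to $X(u')$, so $\min Y\le c(u')\le c(w)+1$. Every member of $Y$ beat $z$, so $x_z\le\min Y+1$. These are the first two inequalities for $L(w,z)$, and the third holds by induction.

It remains to consider $L(z,v)$ for $v\preceq z$. Case 0 is immediate.

In Case 1, $u$ was cleared, so $z$ beat every member of $X(z)=X(u)$ and $c(z)\le x_z+1$. Every link $L(z,v)$ is a link of $u$, so by induction its value is at most $c(u)+1=c(z)+1$. The first inequality holds by induction for $v\preceq u$, and by~\eqref{eq:link} for $v=z$.

In Case 2, $z$ beat every other member of $X(z)$, so again $c(z)\le x_z+1$. Every $v\preceq u$ lies in a node $N$ with $\Top(N)\subseteq B$, so $x_v\le\max D(z)+1$ by~\eqref{eq:nodes}. The same holds for $v=z$, since $z\in D(z)$. Finally, let $b\in B$. The set $X(z)$ contains a member of $L(u,b)$ if this is a min-link, and all its members if it is a max-link. Either way $\val L(u,b)\le c(z)$. Since $b\preceq u$, induction gives
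\[
x_b\le\val L(u,b)+1\le c(z)+1 .
\]
Also $x_z\le c(z)$. Therefore $\max D(z)\le c(z)+1$, which is the middle inequality.
\end{proof}

\begin{theorem}
\label{thm:anchor}
$\pe_n^{\alg{anchor},\adpt}(3)\le\epsilon$, and \alg{anchor} makes at most $5\beta^2n=\cO\bigl(n\log^4n\,\log^2\frac n\epsilon\bigr)$ queries.
\end{theorem}
\begin{proof}
Over the whole run, an item belongs to at most one block of each size, and to at most $\ell$ nodes of each block. So the sizes of all nodes ever built sum to at most $n\ell^2$. The sequence of these sizes does not depend on the adversary or on the coins.

The values $x_u$ and $c(u)$, $u\in N$, are fixed before the node $N$ is built. Hence Lemma~\ref{lem:play} applies to each call of \alg{self-play}, conditionally on the past. By the union bound, \eqref{eq:nodes} holds for all nodes except with probability $2\cdot2n\ell^2e^{-\lambda}\le\epsilon$. When it holds, adding the inequalities~\eqref{eq:inv} gives $x_v\le x_u+3$ for all $v\preceq u$.

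By Lemma~\ref{lem:size}, an insertion spends at most $\beta(2\beta+2)$ queries on tests and $\beta(\beta+1)$ on links. By Lemmas~\ref{lem:play} and~\ref{lem:teams}, building a node $N$ takes at most $4\lambda|N|(4\beta+5)$ queries. Since $\beta\ge16$, the total is at most
\[
3n\beta(\beta+1)+4\lambda n\ell^2(4\beta+5)=n\beta\bigl(4\beta+\tfrac{17}4\bigr)\le5\beta^2n.\qedhere
\]
\end{proof}

\subsection{Bucketed insertion}
\label{sec:bucket}
To save queries, we pass only a few items to an expensive sorter and use them to separate small buckets. Two points need care. The guarantee inside a bucket must survive repeated splitting. Also, the expensive sorter may place a new separator far from the bucket that produced it.

\begin{lemma}
\label{lem:bucket}
Let $b\ge1$ be an integer. Let $\cA$ be an online sorter for $\lfloor n/b\rfloor$ items that makes at most $q$ queries and, against adaptive adversaries, has error $t\ge0$ with probability at least $1-\epsilon$. Then there is an online sorter for $n$ items that makes at most $q+n(\lceil\log n\rceil+3b)$ queries and, against adaptive adversaries, has error $t+4$ with probability at least $1-\epsilon$. It is deterministic if $\cA$ is.
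\end{lemma}
\begin{proof}
The order is divided into consecutive \emph{buckets}, starting with a single empty one. Between each two adjacent buckets there is a \emph{separator}, which is an item that has been given to $\cA$. From bottom to top, the separators are nondecreasing in the order $\prec_\cA$ kept by $\cA$. Repetitions are allowed.

Each bucket keeps a \emph{chain}: a list of items, not necessarily from the bucket, each of which has beaten all those before it in the list. Each item $u$ of the bucket has two chain members $\lo(u)$ and $\hi(u)$, with $\lo(u)$ no later than $\hi(u)$, such that
\[
x_{\hi(u)}-1\le x_u\le x_{\lo(u)}+1.
\]
The items of the bucket are ordered by the position of $\hi(\cdot)$ in the chain, with ties settled arbitrarily on insertion. Suppose that $v\preceq w\preceq u$ lie in one bucket, and let $s=\hi(w)$. Then $\lo(v)$ is no later than $s$, and $s$ is no later than $\hi(u)$. Hence
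\begin{equation}
\label{eq:bucket}
x_v\le x_{\lo(v)}+1\le x_s+2\qquad\text{and}\qquad x_s\le x_{\hi(u)}+1\le x_u+2.
\end{equation}

\emph{Insertion.} Binary search over the separators finds a bucket such that the new item $z$ beat its lower separator and lost to its upper separator, whenever these exist. This does not require the outcomes to be monotone. We then query $z$ against the whole chain of the bucket. If the members that $z$ beats form an initial segment of the chain, possibly empty, we add $z$ to the chain right after them and set $\lo(z)=\hi(z)=z$. Otherwise $z$ lost to some member and beat a later one, and these become $\lo(z)$ and $\hi(z)$. We insert $z$ into the bucket according to $\hi(z)$.

\emph{Splitting.} A bucket that reaches $2b$ items is split into its lower and upper halves. Each half keeps only the chain members that are $\lo$ or $\hi$ of its own items. Let $s=\hi(w)$, where $w$ is the lowest item of the upper half, and give a fresh copy of $s$ to $\cA$. Let $\sigma^-\preceq_\cA\sigma^+$ be the separators of the old bucket, treating missing ones as $-\infty$ and $+\infty$. The separator between the halves is the median $\sigma$ of $\sigma^-,s,\sigma^+$ in the order $\prec_\cA$.

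\emph{Cost.} After the first split every bucket has at least $b$ items, so $\cA$ receives at most $\lfloor n/b\rfloor$ items. A chain has at most $2b$ members up to the first split and just after any split, and it gains at most $b$ members between splits. So an insertion takes at most $\lceil\log n\rceil+3b$ queries outside $\cA$.

\emph{Error.} The items and outcomes seen by $\cA$ are produced by an adaptive adversary, so $\prec_\cA$ is $t$-sorted with probability at least $1-\epsilon$. We maintain the following two statements for each item $u$, where $\sigma^-$ and $\sigma^+$ are the separators of its current bucket.
\begin{itemize}
\item If $\sigma^-$ exists, some item $p(u)\succeq_\cA\sigma^-$ satisfies $x_{p(u)}\le x_u+2$.
\item If $\sigma^+$ exists, some item $r(u)\preceq_\cA\sigma^+$ satisfies $x_u\le x_{r(u)}+2$.
\end{itemize}
When $u$ arrives, take $p(u)=\sigma^-$ and $r(u)=\sigma^+$. At a split, the upper half gets the new lower separator $\sigma$. If $\sigma=\sigma^-$, its items keep their $p(u)$. Otherwise $\sigma\preceq_\cA s$, and $p(u)=s$ works by~\eqref{eq:bucket}. Symmetrically, the items of the lower half keep their $r(u)$ if $\sigma=\sigma^+$, and take $r(u)=s$ otherwise.

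Now let $v\prec u$. If they share a bucket, \eqref{eq:bucket} gives $x_v\le x_u+4$. Otherwise $r(v)\preceq_\cA p(u)$, because the separators are nondecreasing. Then
\[
x_v\le x_{r(v)}+2\le x_{p(u)}+t+2\le x_u+t+4.\qedhere
\]
\end{proof}

Since the inner sorter sees fewer items, it can afford larger buckets of its own. Let $b\ge2$, and nest the construction $j$ times, with parameters $b,b^2,b^4,\ldots,b^{2^{j-1}}$ from the outside in. Level $i=0,\ldots,j-1$ receives at most $n/b^{2^i-1}$ items, so it spends at most $3nb$ queries on chains. Together the levels receive at most $n(1+2/b)$ items. The error increases by $4j$, and the number of queries is at most
\begin{equation}
\label{eq:nested}
n\Bigl(1+\frac2b\Bigr)\lceil\log n\rceil+3jnb+q,
\end{equation}
where $q$ is the cost of the innermost sorter on at most $n/b^{2^j-1}$ items.

Let \alg{bucket} be this construction with $j=3$, $b=\lceil\beta^{1/4}\rceil$, and \alg{anchor} as the innermost sorter.

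\begin{theorem}
\label{thm:bucket}
$\pe_n^{\alg{bucket},\adpt}(15)\le\epsilon$, and \alg{bucket} makes at most $n\log n+\cO\bigl(n\log^{1/2}n\,\log^{1/4}\frac n\epsilon\bigr)$ queries.
\end{theorem}
\begin{proof}
The error is $3+3\cdot4$. By Theorem~\ref{thm:anchor}, $q\le5\beta^2n/b^7\le5nb$. Since $b^2\ge\ell$, the bound~\eqref{eq:nested} is $n\log n+\cO(nb)$.
\end{proof}

On widely spaced values, a sorter with bounded error must sort exactly. Thus a sorter that makes at most $Q$ queries has $2^Q\ge(1-\epsilon)\,n!$, and the leading term of Theorem~\ref{thm:bucket} cannot be improved.

\begin{corollary}
\label{cor:det}
For every $j\ge1$, there is a deterministic online sorter with error $4j+2$ that makes $\cO\bigl(n\log n+jn^{1+1/(2^{j+1}-1)}\bigr)$ queries.
\end{corollary}
\begin{proof}
Use \alg{tree} as the innermost sorter, with $b=\lceil n^{1/(2^{j+1}-1)}\rceil$. By Lemma~\ref{lem:tree}, $q\le n^2/b^{2^{j+1}-2}\le nb$ in~\eqref{eq:nested}.
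\end{proof}

The optimal error and the optimal number of queries are attained by two different algorithms. We do not know whether one algorithm can attain both.
\begin{openq}
Can error $3$ be achieved online with $\cO(n\log n)$ queries?
\end{openq}

\section{Application to arbitrary algorithms}
\label{sec:sim}
Let $\Pi$ be any algorithm or data structure that accesses the values only through comparisons, which we call \emph{requests}. It may be randomized and interactive, and it may choose its items adaptively from an infinite universe. A \emph{simulator} answers each request before it sees the next, using queries to the adversarial comparator on the items mentioned so far. It has \emph{error $t$} if all its answers agree with a single $t$-sorted order.

\begin{theorem}
\label{thm:sim}
There is a simulator with the following guarantee against adaptive adversaries, for every $\Pi$ that mentions at most $n$ items. It makes $\cO(n\log^4n\,\log^2\frac n\epsilon)$ queries. With probability at least $1-\epsilon$, there are values $x'$ with
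\[
|x'_u-x_u|\le3/2\qquad\text{for all }u
\]
such that the entire run of $\Pi$ is a run with exact comparisons on $x'$, with ties broken by one fixed order. The same holds with $15/2$ in place of $3/2$ and the number of queries of Theorem~\ref{thm:bucket}.

Conversely, for $\epsilon\le1/4$, any simulator that achieves a constant smaller than $3/2$ needs $\Omega(n^2)$ expected queries for some $\Pi$ that makes $\cO(n\log n)$ requests.
\end{theorem}
\begin{proof}
Give each item to \alg{anchor}, or to \alg{bucket}, when $\Pi$ first mentions it, and answer all requests according to $\prec$. The choices of $\Pi$ are part of an adaptive adversary, so Theorems~\ref{thm:anchor} and~\ref{thm:bucket} apply. Lemma~\ref{lem:backward} provides $x'$ on the mentioned items, with ties broken by $\prec$. On all other items let $x'=x$.

For the converse, let $\Pi$ be binary insertion sort. By Lemma~\ref{lem:backward}, the simulator turns it into an online sorter with error below $3$, and Theorem~\ref{thm:lower} applies.
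\end{proof}

Every guarantee that $\Pi$ gives for all inputs and all outcomes of its coins therefore holds for $x'$. Here are two examples, for the simulator with error $3$.
\begin{itemize}
\item A priority queue or an order-statistic tree can undergo any adaptive sequence of insertions and deletions. Whenever it reports the $i$th largest stored item, the value of that item is within $3$ of the true $i$th largest value. Indeed, passing from $x$ to $x'$ moves each value, and hence each order statistic, by at most $3/2$.
\item A local search that moves to better neighbors never cycles, and never falls more than $3$ below a point it has visited. When it stops, no neighbor is better by more than $3$.
\end{itemize}
The values $x'$ depend on the run, and they need not inherit a promise on $x$ such as convexity.

An algorithm with $R$ requests mentions at most $2R$ items, so constant error costs $\cO(\log R)$ queries per request. The simulator orders all mentioned items, even if few pairs are ever requested. The next theorem shows that in the worst case a simulator cannot do substantially less.

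\begin{theorem}
\label{thm:overhead}
Fix $t\ge0$. Suppose that a simulator has error $t$ with probability at least $1/2$ for every non-adaptive adversary and every fixed sequence of requests on $n$ items. Then it makes $\Omega(n\log n)$ expected queries on some instance with fewer than $n$ requests, even if it may query all items from the start. The implied constant depends on $t$.
\end{theorem}

The proof is in Appendix~\ref{app}. The bound concerns black-box simulation. Particular tasks, such as maximum selection~\cite{AFJOS}, can be solved with less.

\section{Application to density estimation}
\label{sec:density}
Let $\cP$ be a class of densities, and let $\mu$ be the empirical distribution of $k$ samples from an unknown density $p_0$. Let $\eta>0$ be an upper bound on $|\mu(S)-p_0(S)|$ over all sets $S=\{p>p'\}$ with $p,p'\in\cP$. If $\cP$ is finite, Hoeffding's inequality shows that $\eta=\cO\bigl(\sqrt{\log(|\cP|/\delta)/k}\bigr)$ is such a bound with probability $1-\delta$. By~\cite[Theorem 6.1]{DL}, if the Scheffe test prefers $p$ to $p'$, then
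\begin{equation}
\label{eq:scheffe}
\|p-p_0\|_1\le3\|p'-p_0\|_1+4\eta .
\end{equation}

The estimator of~\cite{AFJOS} runs through all of $\cP$. When $\cP$ is too large for that, one explores it by a search that keeps a ranking of the candidates seen and uses the ranking to propose new ones. Any such search can be given a consistent ranking.

\begin{corollary}
Suppose that $n$ candidates from $\cP$ are proposed one at a time, depending in any way on the samples and on the ranking so far. They can be ranked irrevocably with $\cO(n\log^4n\,\log^2\frac n\epsilon)$ Scheffe tests so that, with probability at least $1-\epsilon$,
\[
\|p-p_0\|_1\le27\,\|p'-p_0\|_1+52\eta\qquad\text{whenever $p$ is ranked above $p'$.}
\]
\end{corollary}
\begin{proof}
Fix the samples. As in~\cite{AFJOS}, we pass to logarithms, letting $x_p=-\log_3(\|p-p_0\|_1+2\eta)$. By~\eqref{eq:scheffe}, the Scheffe test satisfies~\eqref{eq:comp}. Theorem~\ref{thm:anchor} then gives $\|p-p_0\|_1+2\eta\le3^3(\|p'-p_0\|_1+2\eta)$ for all $p'\preceq p$.
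\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:overhead}}
\label{app}
We hide many small knock-out brackets among the items. In each bracket, every round may add $1$ to the error, unless the simulator finds out in advance which items will meet later. Finding this out is as expensive as sorting.

\paragraph{The instance.}
Let $k=\lfloor t\rfloor+1$, $m=\lfloor n/2^k\rfloor$ and $\rho=2^{-(2^k-1)}$. We use $2^km$ of the items; any others get very small, widely spaced values and play no role. Place the items by a uniformly random bijection at the leaves of $m$ complete binary trees of height $k$. At each internal node $\nu$, an independent fair bit $\sigma_\nu$ designates one child as \emph{favored}.

For an item $u$ below $\nu$, let $y_\nu(u)$ be the number of steps to an unfavored child on the path from $\nu$ down to $u$. If $u$ is in the $i$th tree, its value is $x_u=y_{\mathrm{root}}(u)+(k+2)i$. Items in different trees are compared correctly. Now let $u$ and $v$ have lowest common ancestor $\nu$, with $u$ below the left child $\nu_0$ and $v$ below the right child $\nu_1$. Then $u$ beats $v$ if and only if $y_{\nu_0}(u)\ge y_{\nu_1}(v)$. This rule satisfies~\eqref{eq:comp}, because
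\[
x_u-x_v=y_{\nu_0}(u)-y_{\nu_1}(v)\pm1 .
\]
The outcome depends only on bits strictly below $\nu$.

The \emph{port} of a node is the item at its leftmost leaf. The requests come in rounds $j=1,\ldots,k$. Round $j$ has one request for each node of height $j$, consisting of the ports of its left and right children. Within a round, the requests are ordered by the name of their first item. There are fewer than $n$ requests in all.

A node is \emph{matched} if the simulator answers that the port of its favored child is the larger one.

\begin{lemma}
\label{lem:matched}
If all internal nodes of some tree are matched, then no $t$-sorted order agrees with the answers.
\end{lemma}
\begin{proof}
Let $\prec$ agree with the answers. We show by induction that below each node $\nu$ of height $j$ in this tree, there are items $a\succeq\mathrm{port}(\nu)\succeq b$ with $y_\nu(a)=0$ and $y_\nu(b)=j$. For a leaf, let $a$ and $b$ be its item. Otherwise take $a$ from the favored child $f$ and $b$ from the other child $g$. Then $y_\nu(a)=0$, $y_\nu(b)=j$, and
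\[
a\succeq\mathrm{port}(f)\succ\mathrm{port}(g)\succeq b .
\]
One of these two ports is the port of $\nu$, which completes the induction. At the root, $a\succeq b$ and $x_b-x_a=k>t$.
\end{proof}

Let $r=\lceil\rho m/(2k)\rceil$ and $Q=\lfloor\frac r4\log m\rfloor$, so that $Q=\Omega(n\log n)$. In the next two lemmas the simulator is deterministic and makes at most $Q$ queries, and $n\to\infty$.

A query belongs to the round of the next answer given; queries after the last answer are irrelevant. A query of round $j$ is \emph{premature} if its two items lie in the same tree and their lowest common ancestor has height greater than $j$. A tree is \emph{spoiled} from the moment that a premature query is made in it.

\begin{lemma}
\label{lem:spoiled}
With probability $1-o(1)$, fewer than $\rho m/2$ trees are ever spoiled.
\end{lemma}
\begin{proof}
Fix a round $j<k$ and a string in $\{0,1\}^Q$, and run the simulator with the outcomes of its queries read from the string. Its queries in round $j$ are then determined by the requests of rounds $1,\ldots,j$. These requests depend only on the unordered collection of subtrees of height $j$, together with the items at their leaves. Given this collection, the subtrees are assigned uniformly at random to their $md$ positions, where each tree has $d=2^{k-j}\ge2$ of them.

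Suppose that round $j$ has premature queries in $r$ different trees. Then some $r$ of its queries join $r$ disjoint pairs of subtrees, and each pair lies within a tree. Fix $r$ disjoint pairs and expose the positions of their members one at a time. For large $n$ we have $r\le m/2$, so the probability that each pair lies within a tree is at most
\[
\Bigl(\frac{d-1}{md-2r}\Bigr)^r\le\Bigl(\frac2m\Bigr)^r .
\]
There are $2^Q$ strings and at most $2^Q$ choices of the $r$ queries, and the real run follows one of the strings. Hence the real run has premature queries in $r$ trees during round $j$ with probability at most $4^Q(2/m)^r\le(2/\sqrt m)^r=o(1)$. If this happens in no round, at most $k(r-1)<\rho m/2$ trees are spoiled.
\end{proof}

\begin{lemma}
\label{lem:coins}
With probability $1-o(1)$, some tree has all its internal nodes matched.
\end{lemma}
\begin{proof}
For each internal node $\nu$ define a bit $\xi_\nu$. If the tree of $\nu$ is unspoiled when the request of $\nu$ is answered, $\xi_\nu$ indicates whether $\nu$ is matched. Otherwise $\xi_\nu$ is a fresh fair coin. We claim that these bits are independent and fair.

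Fix the placement of the items, and with it the order of the requests. Consider a node $\nu$, and condition on all bits $\sigma_{\nu'}$ with $\nu'\ne\nu$ and on the fresh coins of the earlier nodes. The outcome of a query can depend on $\sigma_\nu$ only if the lowest common ancestor of its items is a strict ancestor of $\nu$. Such a query is premature if it is made before the request of $\nu$ is answered. So the runs for the two values of $\sigma_\nu$ are identical until the tree of $\nu$ is spoiled or the request of $\nu$ is answered.

If the tree is spoiled first, $\xi_\nu$ is a fresh coin in both runs. If the request is answered first, this answer and all earlier bits $\xi_{\nu'}$ are the same in both runs, and $\xi_\nu=1$ in exactly one of them. In both cases $\xi_\nu$ is fair given the earlier bits, which proves the claim.

The number of trees in which all bits $\xi_\nu$ equal $1$ is therefore binomial with parameters $m$ and $\rho$. It is at least $\rho m/2$ with probability $1-o(1)$. By Lemma~\ref{lem:spoiled}, with probability $1-o(1)$ one of these trees is never spoiled, and then all its internal nodes are matched.
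\end{proof}

To finish, take a simulator as in Theorem~\ref{thm:overhead}, and truncate it so that it answers arbitrarily once it would exceed $Q$ queries. By Lemmas~\ref{lem:matched} and~\ref{lem:coins}, for every outcome of its coins, the truncated simulator has error $t$ on the random instance with probability $o(1)$. The original has error $t$ with probability at least $1/2$, so it makes more than $Q$ queries with probability at least $1/2-o(1)$. Its expected number of queries is thus $\Omega(n\log n)$ on some fixed instance. \qed

\end{document}
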